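# The Optimal Rate of Gradient Descent with Bounded Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous gradient descent moves the current parameter along a gradient computed at an earlier one. We determine, up to a subpolynomial factor, the best worst-case rate of this rule on smooth convex functions, when the nonnegative learning rates and the delays are fixed in advance. If all delays lie between $a-1$ and $w-1$, the optimal error after $K$ iterations is
$$(w/K)^{\rho}\,(a/w)^2,\qquad \rho=\log_2(1+\sqrt2)\approx1.27 .$$
Thus the smallest delay is a cost, while the largest delay is a resource that interpolates between the silver rate and Nesterov's rate. For a constant delay $l$, the optimal error is $((l+1)/K)^{\rho+o(1)}$. The main contribution is the lower bound, which holds even if every step combines all the gradients in the delay window. Its proof shows that a burst of overlapping stale updates is essentially at least as dangerous as one long step of the same total size.

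## 1 Introduction

In asynchronous training, workers read a parameter, compute a gradient, and return it after the parameter has moved [Agarwal and Duchi, 2011; Recht et al., 2011]. With exact gradients, the iterates follow
$$x_{k+1}=x_k-\eta_k\nabla F(x_{k-l_k}),\tag{1}$$
where $\eta_k\ge0$ is the learning rate and $l_k$ is the delay.

He et al. [2018] model the stochastic version of (1) by delay differential equations. They allow a time-varying learning rate, treat both bounded and constant delays, and use energy functions to look for sharper rates. This leaves a basic question: for a given range of delays, what is the best rate that rule (1) can have?

The standard analyses give an optimization error of order $l/K$, where $l$ is a fixed delay [Arjevani et al., 2020] or the number of workers [Mishchenko et al., 2022]. The oracle lower bound for a fixed delay is of order $(l/K)^2$ [Arjevani et al., 2020], and it is nearly attained by adding momentum and extrapolation [Gürbüzbalaban et al., 2026]. Two gaps remain. (1) Oracle bounds do not distinguish rule (1) from other methods. (2) Delays can act like momentum [Mitliagkas et al., 2016], but these results do not say how much acceleration a bounded delay can supply.

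Without delays the question was recently settled. The silver schedule has error $O(K^{-\rho})$ [Altschuler and Parrilo, 2025]. After work by Ma and Chen [2026] and Jung et al. [2026], Ye and Liu [2026] proved that the exponent $\rho$ is optimal, and Jeong and Hong [2026] obtained the exact order. Their constructions use the fact that each gradient is applied before the next is read. With delays, a long step can be split into many pieces, and other gradients can be read and applied in between.

In this paper we answer the question for every range of delays.

First, we prove the lower bound $(w/K)^\rho(a/w)^2$ up to a subpolynomial factor. It exceeds the oracle bound $(a/K)^2$ by the factor $(K/w)^{2-\rho}$. To our knowledge, no lower bound beyond the oracle bound was known for arbitrary schedules with any nonzero delay.

Second, we construct matching schedules. They beat every delay-free schedule when $a=1$ and $w$ is large. So the delay-free lower bounds are false for (1), and our dependence on $w$ is necessary.

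From the delay-free proofs we borrow the selection of long steps [Ma and Chen, 2026], the chain of Huber functions and the extremal argument [Jung et al., 2026], and the ideas of bending the path and decoupling a component's output [Ye and Liu, 2026]. The new parts are an amplification argument for overlapping updates, a bending construction that tolerates delays, and the reduction of a cluster of updates to a single long step.

## 2 Backgrounds

### 2.1 Basic Settings

Fix integers $1\le a\le w\le K$ and a constant $L>0$. A *schedule* consists of learning rates $\eta_k\ge0$ and delays $a-1\le l_k\le w-1$, for $0\le k<K$, chosen without knowledge of $F$. We set $x_k=x_0$ for $k<0$. A *general schedule* allows the update
$$x_{k+1}=x_k-\sum_{j=a-1}^{w-1}\eta_{k,j}\nabla F(x_{k-j}),\qquad \eta_{k,j}\ge0 .\tag{2}$$
We measure a schedule by
$$E=\sup\frac{F(x_K)-F(x^*)}{L\|x_0-x^*\|^2},\qquad G=\sup\frac{\|\nabla F(x_K)\|}{L\|x_0-x^*\|}.$$
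The suprema range over all dimensions, all convex $L$-smooth $F$, all minimizers $x^*$ and all $x_0\ne x^*$.

### 2.2 Updates as Time Intervals

We record a term of (2) as an *update* $(r,p,\eta)$, with read time $r=k-j$, push time $p=k+1$ and mass $\eta$. Then $a\le p-r\le w$, and
$$x_t=x_0-\sum_{p\le t}\eta\,\nabla F(x_r).$$
This formula defines $x_t$ for all $t$, and $x_t$ is constant after the last push. We use the following terms.

- $m(S)$ is the total mass of a set $S$ of updates.
- $m(t,t')$ is the mass of the updates with $r>t$ and $p\le t'$.
- An update is *pending* at time $t$ if $r\le t<p$.
- $S\prec S'$ means that every push time in $S$ is at most every read time in $S'$.
- The *depth* of a nonempty set $S$ is $(\max_S p-\min_S r)/a$. It is at least $1$.

## 3 Limits of Asynchronous Gradient Methods

In this section we state the main theorem and prove its lower bound for $G$.

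**Theorem 3.1.** *Let $\mathcal R=(w/K)^\rho(a/w)^2$ and $N=3K/a$. There is an absolute constant $C$ such that:*

*(i) every general schedule satisfies*
$$\min(E,G)\ge\mathcal R\exp\big(-C\sqrt{\ln N\,\ln\ln N}\big);$$

*(ii) some schedule for rule (1) satisfies*
$$\max(E,G)\le24\,\mathcal R\exp\big(16\sqrt{\ln(w/a)}\big).$$

**Corollary 3.2.** *For a constant delay $l$, the optimal error is $((l+1)/K)^{\rho+o(1)}$ as $K/(l+1)\to\infty$. For delays $0\le l_k<K^\alpha$, with $0\le\alpha\le1$, it is $K^{-\rho-(2-\rho)\alpha+o(1)}$.*

For the rest of this section we rescale so that $L=8$. We also add $5w$ to all read and push times, which does not change the final iterate. All read times are now positive, and all push times lie in $(5w,6K]$. Fix $0<\varepsilon\le1/20$.

### 3.1 Chains

Let $\varphi_\sigma$ be the one-sided Huber function. It equals $0$ for $y\le0$, equals $y^2/2$ on $[0,\sigma]$, and equals $\sigma y-\sigma^2/2$ for $y\ge\sigma$.

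A *component* is a nonnegative convex function $\Phi(u,z,v)$ of a scalar input $u$, a scalar output $v$ and a possibly empty vector $z$. It is nondecreasing in $u$, nonincreasing in $v$, and zero at the origin. A *chain* is a sum
$$F=\sum_{i=1}^n\Phi_i(u_i,z_i,u_{i+1}).$$
All our components are 4-smooth. Separating odd and even $i$ shows that $F$ is 8-smooth. We start from $u_1=1$ with all other coordinates zero, so the origin is a minimizer at distance $1$.

For a chain with last component $\Phi$ and last output $v$, define the *emission* and the *supply* by
$$e(r)=-\partial_v\Phi(x_r)\ge0,\qquad \Sigma(t)=\sum_{p\le t}\eta\,e(r).$$
The value of $v$ at time $t$ is $\Sigma(t)$. When we extend the chain by further components, $e$ and $\Sigma$ still refer to $\Phi$, evaluated along the new trajectory.

An extension is *idle until $t$* if the added components have zero gradient at $x_0,\dots,x_t$. These iterates and their gradients are then unchanged. By induction on time, a new component is idle until $t$ if it vanishes at $(u,0,0)$ for all $u\le\Sigma(t)$.

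We need three properties of chains.

- A chain *stores $D$ on $(t,t']$* if there is a threshold $\theta\ge\Sigma(t)$ such that $\Sigma(t')\ge\theta+D$ in every extension idle until $t$.
- It has a *sealed store $D$ at time $t$* if it stores $D$ on $(t,t+w]$ and $\partial_v\Phi=0$ at all points with $v\ge\theta$.
- It *emits $\sigma$ on $S$* if $-\partial_v\Phi\le\sigma$ everywhere, and $e(r)=\sigma$ at all read times of $S$ in every extension idle until the first of those times.

For the empty chain put $\Sigma(t)=1$ for $t\ge0$ and $\Sigma(-1)=0$. It has a sealed store $1$ at time $-1$, with $\theta=0$.

The next lemma converts a store into an emission. In (a) the price is the mass that passes. In (b) the price is the squared depth, however large the mass is. Part (b) adapts the classical maximum of orthogonal affine functions [Nemirovski and Yudin, 1983].

**Lemma 3.3.** *Suppose a chain stores $D>0$ on $(t,t']$. In each case below we can attach one component with $-\partial_v\Phi\le\sigma$ everywhere. Its emission equals $\sigma$ at the stated times in every further extension idle until $t$.*

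*(a) For any $t_1$: $\sigma=D/(1+2m(t,t_1))$, at times $t'\le r\le t_1$.*

*(b) For any $d\ge1$: $\sigma=D/(8d^2)$, at times $t'\le r\le t+da$.*

*Proof.* (a) Take $\Phi=\varphi_\sigma(u-\theta-v)$. It is 2-smooth and idle until $t$. A later component can only lower $v$. At the stated times we therefore have $u-\theta-v\ge D-2\sigma m(t,t_1)=\sigma$.

(b) Let $n=\lceil d\rceil$ and $\delta=\sigma\sqrt{2n}$. For $z\in\mathbb R^n$ with mean $\bar z$, define
$$y_j=\frac{u-\theta-v}{\sqrt{2n}}+z_j-\bar z,\qquad \Phi=\max_{\pi\ge0,\ \sum\pi_j\le\delta}\ \sum_{j=1}^n\Big[\pi_j\big(y_j-(j-1)\delta\big)-\frac{\pi_j^2}2\Big].$$
The vectors $\nabla y_j$ are orthonormal. Hence $\Phi$ is 1-smooth with gradient $\sum\pi_j\nabla y_j$, where $\pi$ is the maximizer. It is idle until $t$, and
$$\partial_u\Phi=-\partial_v\Phi=\textstyle\sum_j\pi_j/\sqrt{2n}\in[0,\sigma].$$
The maximizer is $\pi_j=(y_j-(j-1)\delta-\nu)_+$ for some $\nu\ge0$, and $\sum\pi_j=\delta$ if $\nu>0$.

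Through $\Phi$, an update lowers $y_j$ by $\eta\pi_j$. Through the neighboring components, it raises all $y_j$ by a common nonnegative amount. Call $j$ *untouched* while no pushed update has lowered $y_j$. Untouched indices have equal values $y_j$. So if $j<j'$ are both untouched, then $\pi_{j'}\le(\pi_j-\delta)_+=0$.

We claim that all indices $\ge j$ are untouched until time $t+ja$. For $j=1$ this holds because $p-r\ge a$. If it holds for $j$, then $\pi_{j'}=0$ for all $j'>j$ at every read up to time $t+ja$, which gives the claim for $j+1$.

At the stated times the index $n$ is thus untouched, and $y_n\ge D/\sqrt{2n}\ge n\delta$. This forces $\sum\pi_j=\delta$. $\Box$

The next lemma converts an emission back into a store.

**Lemma 3.4.** *Suppose the last component is 3-smooth and $-\partial_v\Phi\le\sigma$ everywhere. Let $S$ be a set of updates pending at time $t$, with $e(r)\ge\sigma'$ at their read times. Then the last component can be replaced by a 4-smooth one so that the chain has a sealed store $\sigma'm(S)-\sigma$ at time $t$.*

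*Proof.* Let $v_0=\Sigma(t)$, and replace $v$ in $\Phi$ by $v-\varphi_\sigma(v-v_0)/\sigma$. This map is concave, nondecreasing and 1-Lipschitz, and its derivative is $1/\sigma$-Lipschitz. The result is therefore a 4-smooth component.

Nothing changes where $v\le v_0$, so all gradients up to time $t$ are unchanged. In every extension idle until $t$ we get $\Sigma(t+w)\ge v_0+\sigma'm(S)$. The new component does not depend on $v$ when $v\ge\theta:=v_0+\sigma$. $\Box$

### 3.2 Amplification by Overlapping Updates

Lemma 3.4 uses only the mass pending at one time, which may be a tiny part of a burst of updates. We now show that a burst with little pending mass amplifies the emission enough to make up for this.

**Lemma 3.5.** *Suppose a chain emits $\sigma$ on $S$, and $m(S)>0$.*

*(a) If $S\prec S'$ and $S\cup S'$ has depth at most $d$, then some extension emits $\sigma m(S)/(8d^2)$ on $S'$.*

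*(b) Suppose the last component is 3-smooth, $S$ has depth $d$, and $m(S)\ge800d^2$. Then there is a chain with a sealed store $\sigma m(S)/20$ at a time when some update of $S$ is pending.*

*Proof.* (a) Let $t$ be the first read time of $S$ and $t'$ its last push time. The chain stores $\sigma m(S)$ on $(t,t']$, with $\theta=\Sigma(t)$. Apply Lemma 3.3(b).

(b) Put $M=m(S)$ and use induction on the integer $da$. If updates of $S$ with total mass at least $M/10$ are pending at one time, Lemma 3.4 gives a sealed store $\sigma(M/10-1)\ge\sigma M/20$.

Otherwise let $\tau_0$ be the first read time of $S$. Let $\tau_i$ be the first time for which
$$S_i=\{(r,p,\eta)\in S:\ r\ge\tau_{i-1},\ p\le\tau_i\}$$
has mass at least $M/10$. An update with $\tau_{i-1}\le r<\tau_i$ either has $p<\tau_i$ or is pending at $\tau_i-1$. Such updates therefore have total mass below $M/5$. It follows that $S_1\prec\dots\prec S_5$ all exist.

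One of $S_2,\dots,S_5$, say $S'$, has depth at most $d/4$. It satisfies the mass hypothesis, since $m(S')\ge80d^2$. Part (a), applied to $S_1\prec S'$, gives an emission on $S'$ of at least $\sigma M/(80d^2)\ge10\sigma$. By induction we obtain a sealed store of at least $10\sigma m(S')/20\ge\sigma M/20$. $\Box$

### 3.3 Turning the Optimization Path

The factor $2$ in Lemma 3.3(a) would change the final exponent. Ye and Liu [2026] remove it by bending the path, which they construct backward in time. With delays a step depends on earlier points, so a backward construction is not available. We use a fixed function instead. Following the continuous view of He et al. [2018], we control its delayed dynamics by an energy function.

**Lemma 3.6.** *Suppose a chain has a sealed store $D>0$ at time $t$. Let $t+3w\le t_0\le t_1$ and $\mu\ge1$. Assume that $m(t,t+3w)\le\mu$, and that the updates with $t_0<p\le t_1$ have mass at most $\mu$. Put*
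$$\sigma=\frac{(1-3\varepsilon)D}{m(t,t_1)+\varepsilon^{-15/\varepsilon}\mu}.$$
*Then we can attach a 3-smooth component with $-\partial_v\Phi\le\sigma$ everywhere, whose emission is at least $(1-\varepsilon)\sigma$ at all times in $[t_0,t_1]$.*

*Proof.* We will use
$$\sigma\mu\le\varepsilon^{15/\varepsilon}D,\qquad (1+\varepsilon)\sigma\, m(t,t_1)\le(1-2\varepsilon)D.\tag{3}$$

*(1) The component.* The given chain emits nothing from time $t+w$ on. Its supply therefore equals a constant $\bar\Sigma\ge\theta+D$ from time $t+2w$ on. For a parameter $\xi\in[0,(1-2\varepsilon)D]$, set
$$X=u-\bar\Sigma+\xi,\qquad Y=\varepsilon^2D-v,$$
$$\Phi=\varphi_\sigma\Big(\sigma^{-1}\varphi_\sigma\big(\sqrt{X_+^2+Y_+^2}\big)+\varepsilon X\Big).$$
The argument of the outer Huber function is convex, $(1+\varepsilon)$-Lipschitz and $1/\sigma$-smooth. So $\Phi$ is convex and 3-smooth, with $0\le\partial_u\Phi\le(1+\varepsilon)\sigma$ and $0\le-\partial_v\Phi\le\sigma$. It vanishes when $v=0$ and $u\le\theta+\varepsilon D$, because then $X\le-\varepsilon D$.

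Where $X\ge0$ and $Y\ge2\sigma$, write $\omega=X/Y$ and $s(\omega)=(1+\omega^2)^{-1/2}$. There
$$\partial_u\Phi=\sigma\big(\omega s(\omega)+\varepsilon\big),\qquad -\partial_v\Phi=\sigma s(\omega).\tag{4}$$

*(2) The old supply is unchanged until $t_1$.* Let $t_*\le t+w$ be the first time the old supply exceeds $\theta+\varepsilon D$. All gradients before $t_*$ are unchanged, and the old chain alone emits nothing from $t_*$ on. So attaching $\Phi$ cannot decrease the old supply.

By (3), we have $u\ge\theta+\varepsilon D-2\sigma\mu\ge\theta$ on $[t_*,t+w]$, and $u\ge\theta+2\varepsilon D$ on $[t+w,t_1]$. The store is sealed, so the old component still emits nothing on $[t_*,t_1]$.

On $[t+2w,t_1]$ we thus have $X(\tau)=\xi-\sum_{p\le\tau}\eta\,\partial_u\Phi(x_r)$. The value $X(t_1)$ is continuous in $\xi$. It is nonpositive at $\xi=0$, and by (3) it is nonnegative at $\xi=(1-2\varepsilon)D$. Choose $\xi$ with $X(t_1)=0$. Then $X\ge0$ on $[t+2w,t_1]$.

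*(3) The initial window.* On $[t+2w,t+3w]$,
$$\xi-2\sigma\mu\le X\le\xi,\qquad \varepsilon^2D-\sigma\mu\le Y\le\varepsilon^2D .$$
On this window, therefore, $Y\ge\varepsilon^3D$ and $1+\omega\le\varepsilon^{-3}$. Moreover $\omega$ varies by at most $4\sigma\mu/(\varepsilon^4D)\le\varepsilon/2$.

*(4) The energy function.* Apply the updates with $t+3w<p\le t_1$ one at a time, in order of $p$. Traverse each continuously, using its mass as the time variable. Each was read in the initial window or at an earlier point of this path. We have $X\ge0$ along the whole path.

Consider the path as long as $Y\ge2\sigma$. Let $\omega'$ be the ratio at the read time of the current update. By (4),
$$Y\dot\omega=\sigma\big(s(\omega')(\omega-\omega')-\varepsilon\big),\qquad \dot Y=-\sigma s(\omega').$$
If $\omega\le\omega'+\varepsilon/2$, then $Y\dot\omega\le-\sigma\varepsilon/2$. By step (3) and induction over the updates, $\omega$ is nonincreasing and this condition always holds. The condition also gives $s(\omega')\le\sqrt2/(1+\omega')\le2/(1+\omega)$. Hence
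$$\ln(1+\omega)-\frac\varepsilon4\ln Y$$
is nonincreasing. Since $\omega\ge0$, it follows that
$$Y\ge\varepsilon^{3}D\cdot\varepsilon^{12/\varepsilon}\ge\varepsilon^{13/\varepsilon}D>2\sigma .$$
So $Y$ never reaches $2\sigma$, and this bound holds until $t_1$.

Finally, on $[t_0,t_1]$ we have $X\le2\sigma\mu\le\varepsilon Y$. By (4), the emission there is at least $(1-\varepsilon)\sigma$. $\Box$

### 3.4 Clusters of Updates

Set $W=w/a$ and $k_*=\lceil4\log_2(2N)\rceil$, and define
$$d_*=5k_*W,\qquad c_0=800W^2,\qquad c_1=320d_*^2/\varepsilon,\qquad c=\varepsilon^{-16/\varepsilon}c_1 .$$
Block $j\ge0$ consists of the updates with $jw<p\le(j+1)w$. Their read times exceed $(j-1)w$. A block is *heavy* if its mass is at least $c_0$, and *light* otherwise.

A *cluster* is a maximal run of consecutive blocks that begins and ends with a heavy block and contains no four consecutive light blocks. At least four light blocks precede and follow each cluster.

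**Lemma 3.7.** *If some cluster has at least $5k_*$ blocks, then $G\ge1/8$.*

*Proof.* Such a cluster contains $k_*$ heavy blocks whose successive indices differ by between $2$ and $5$. They are ordered by $\prec$, and two successive ones together have depth at most $7W$.

Lemma 3.3(b), applied to the empty chain with $d=3N$, gives emission $1/(72N^2)$ on the first block. Lemma 3.5(a) passes from each block to the next and at least doubles the emission. Apply it once more, with $d=3N$ and $S'$ the dummy update $(6K,6K+a,0)$. The last coordinate of the gradient at the final iterate then has magnitude at least
$$2^{k_*-1}\cdot800/(72N^2)^2\ge1.\qquad\Box$$

Since $\mathcal R\le1$, we may assume from now on that every cluster has fewer than $5k_*$ blocks. Every cluster then has depth at most $d_*$.

Say that a chain *carries $D$ past block $j$* if it has a sealed store $D$ at a time $t<(j+1)w$, and the updates in blocks $\le j$ with $r>t$ have mass at most $2c_1$. The empty chain carries $1$ past block $-1$.

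**Proposition 3.8.** *Suppose a chain carries $D>0$ past block $j$, where $j=-1$ or $j$ ends a cluster. Let $\mathcal C$ be any later cluster with mass $b\ge c/2$, and let $s$ be the mass of the blocks strictly between $j$ and $\mathcal C$. Then some chain carries*
$$(1-9\varepsilon)\,D\,\frac b{s+c}$$
*past the last block of $\mathcal C$.*

*Proof.* Let $t$ be the time of the sealed store and $j'$ the first block of $\mathcal C$. Define two times and two subsets of $\mathcal C$.

- $\tau_1$ is the first time for which $A=\{p\le\tau_1\}$ has mass at least $c_1$.
- $\tau_2$ is the last time for which $Z=\{r\ge\tau_2\}$ has mass at least $c_1$.

Put $t_0=(j'-1)w$ and $t_1=\tau_1-1$. The light blocks around the clusters give
$$t+3w\le t_0\le t_1,\qquad m(t,t+3w)\le5c_1,\qquad m(t,t_1)\le s+3c_1 .$$
The updates with $t_0<p\le t_1$ have mass at most $2c_1$. All read times of $\mathcal C$ exceed $t_0$.

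It suffices to produce the required sealed store at a time $\ge\tau_2$ when some update of $\mathcal C$ is pending. Indeed, consider the updates read after such a time that lie in blocks up to the end of $\mathcal C$. Those in $\mathcal C$ have mass below $c_1$, and the others belong to the light block $j'-1$.

The updates of $\mathcal C$ with $r>\tau_2$ have mass below $c_1\le\varepsilon b$. Divide the remaining updates of $\mathcal C$ as follows.

| | $p>\tau_2$ | $p\le\tau_2$ |
|---|---|---|
| $r<\tau_1$ | $S_0$ | $S_2$ |
| $r\ge\tau_1$ | $S_1$ | $S_3$ |

The updates in $S_0$ and $S_1$ are pending at $\tau_2$.

*Case 1: $m(S_0)\ge(1-4\varepsilon)b$.* Apply Lemma 3.6 with $\mu=5c_1$. It gives $\sigma\ge(1-3\varepsilon)D/(s+c)$, and all read times of $S_0$ lie in $[t_0,t_1]$. Lemma 3.4 at time $\tau_2$ then gives a sealed store of at least
$$\sigma\big((1-\varepsilon)(1-4\varepsilon)b-1\big)\ge(1-6\varepsilon)\sigma b,$$
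which is enough.

*Case 2: $m(S_i)\ge\varepsilon b$ for some $i\in\{1,2,3\}$.* By Lemma 3.3(a), we can emit $\sigma\ge D/(2(s+c))$ on $A$ and on $S_2$. We now use Lemma 3.5(a) with $d=d_*$.

- If $i=1$, pass along $A\prec S_1$ and apply Lemma 3.4 at $\tau_2$. The store is at least $\sigma(40/\varepsilon)(\varepsilon b-1)$.
- If $i=2$, pass along $S_2\prec Z$ and apply Lemma 3.5(b) to $Z$. This is allowed because $c_1\ge800d_*^2$. The store is at least $\sigma\cdot\frac{\varepsilon b}{8d_*^2}\cdot\frac{c_1}{20}=2\sigma b$.
- If $i=3$, pass along $A\prec S_3\prec Z$ and finish in the same way. The extra link multiplies the previous bound by at least $40/\varepsilon$.

In each subcase the sealed store is at least $2\sigma b\ge Db/(s+c)$, at an admissible time. $\Box$

### 3.5 Choosing the Clusters

The problem now has the same form as in the delay-free case. The next lemma is a version of the extremal argument of Jung et al. [2026] and Ye and Liu [2026]. We prove it for completeness.

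**Lemma 3.9.** *Let $1\le\lambda\le2$, $\beta=\log_2(1+\sqrt{1+\lambda})$ and $h\in[0,\infty)^n$. Deleting the entries indexed by $T\subset\{1,\dots,n\}$ leaves $|T|+1$ possibly empty stretches, with sums $s_0,\dots,s_{|T|}$. Define*
$$Q(T)=\prod_{i=0}^{|T|}(1+s_i)\prod_{t\in T}\frac\lambda{h_t}\in(0,\infty].$$
*Then $U(h):=\min_TQ(T)\le(n+1)^\beta$. Every minimizing set uses only entries $h_t>1/2$.*

*Proof.* Adding an index $t$ to $T$ multiplies $Q$ by
$$\frac{\lambda XY}{h_t(X+Y-1+h_t)},\tag{5}$$
where $X-1$ and $Y-1$ are the sums of the two new stretches. Since $X+Y-1\le XY$, this factor exceeds $1$ when $h_t\le1/2$. That proves the last claim.

For $h_t>0$, the factor (5) is strictly increasing in $X$ and in $Y$. Hence sets of finite cost satisfy
$$Q(T\cup T')\,Q(T\cap T')\le Q(T)\,Q(T'),$$
with strict inequality if they are disjoint and nonempty. So minimizers are closed under intersection, and any two nonempty minimizers meet.

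We prove the bound by induction on $n$, the case $n=0$ being trivial. The function $U$ is continuous. It tends to $0$ at infinity: pass to a subsequence along which each entry is bounded or diverges, and select the diverging entries. We may therefore assume that $h$ maximizes $U$.

No index belongs to all minimizers, since lowering that entry slightly would raise $U$. So $\emptyset$ is a minimizer. It is not the only one, since otherwise raising an entry slightly would raise $U$.

Let $T$ be the intersection of the nonempty minimizers, which is itself a nonempty minimizer. If it contained two indices, we could perturb their entries to raise their sum and lower their product. This would raise $U$. Hence $T=\{t\}$ for some $t$.

Let $X-1$ and $Y-1$ be the sums to the left and right of $t$. Optimality of $\{t\}$ and the induction hypothesis give $X\le t^\beta$ and $Y\le(n+1-t)^\beta$. Also
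$$U=X+Y-1+h_t=\lambda XY/h_t,\qquad\text{so}\qquad 1\le\frac XU+\frac YU+\frac{\lambda XY}{U^2}.$$
If $U>(n+1)^\beta$, then $1<x^\beta+y^\beta+\lambda(xy)^\beta$, where $x=t/(n+1)$ and $y=1-x$. However,
$$\frac{1-x^\beta-y^\beta}{(xy)^\beta}=(xy)^{1-\beta}\big(\chi(x)+\chi(y)\big),\qquad \chi(x)=\frac{1-(1-x)^{\beta-1}}x .$$
Since $1<\beta<2$, the function $\chi$ has nonnegative Taylor coefficients and is convex. Both factors on the right are therefore smallest at $x=1/2$, where their product is $\lambda$. This is a contradiction. $\Box$

*Proof of Theorem 3.1(i) for $G$.* List the clusters and the blocks outside clusters in time order, up to the last update. Let $h$ be their masses divided by $c$. The length $n$ of this list satisfies $n+1\le8K/w$.

Take $\lambda=1/(1-9\varepsilon)$ and a minimizing set $T$ from Lemma 3.9. Its entries are clusters of mass above $c/2$. Starting from the empty chain, apply Proposition 3.8 to each of them in turn. The resulting chain carries
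$$D\ge(1+s_{|T|})/Q(T).$$
Attach a last component by Lemma 3.3(a), with $t_1=7K$. The gradient at the final iterate then has norm at least $D/(2c(1+s_{|T|}))$. Therefore
$$G\ge\frac1{16c}\Big(\frac w{8K}\Big)^{\beta}.$$
Here $\beta\le\rho+O(\varepsilon)$ and $c\le W^2(\ln N)^2\exp(O(\varepsilon^{-1}\ln\varepsilon^{-1}))$. The choice $\varepsilon=\min\{1/20,\sqrt{\ln\ln N/\ln N}\}$ proves the bound. $\Box$

## 4 Convergence Analysis: Matching Schedules

In this section we prove Theorem 3.1(ii). We then use it to transfer the lower bound from $G$ to $E$.

A *scheme* with $n$ rounds and total step $H$ is a recursion
$$z_{i+1}=z_i-H\sum_{j\le i}c_{ij}\nabla f(z_j),\qquad 0\le i<n,$$
where the $c_{ij}\ge0$ have total sum $1$. Its *length* is the number of nonzero coefficients, and its *width* is the largest number of them in one round. Executing the terms one at a time gives an instance of (1).

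The scheme has *capacity* $\Gamma$ if
$$\tfrac12\|z_n-u\|^2+H\big(f(z_n)-f(u)\big)+\tfrac12H^2\|\nabla f(z_n)\|^2\le\tfrac12\|z_0-u\|^2\tag{6}$$
for all $z_0,u$ and all convex $L$-smooth $f$ with $LH\le\Gamma$. This is the inequality satisfied by a proximal step. Its form at a minimizer underlies the $s$-composable schedules of Grimmer et al. [2025].

One gradient step has capacity $1$. To see this, write $g_i=\nabla f(z_i)$. The standard inequality
$$f(z_0)\ge f(z_1)+\langle g_1,z_0-z_1\rangle+\|g_0-g_1\|^2/(2L)$$
gives $f(z_0)-f(z_1)\ge\frac H2(\|g_0\|^2+\|g_1\|^2)$ when $LH\le1$. Expanding $\|z_1-u\|^2$ and using convexity at $z_0$ gives (6).

### 4.1 An Energy Function for Stale Gradients

Mixing $f$ with its old tangent planes lowers the smoothness constant and permits longer steps. Averaging tangent planes goes back to estimate sequences [Nesterov, 2004]. The problem of making the gradient small from a distance bound with one method is also treated, using momentum, by Kim et al. [2026].

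**Lemma 4.1.** *Given a scheme with $n$ rounds, width $b$ and capacity $\Gamma$, and an integer $q\ge2$, there is a scheme with $qn$ rounds, width at most $b+q-1$ and capacity $q^2\Gamma/20$.*

*Proof.* *(1) Construction.* Let $\phi=\pi/(2q)$, $P_k=H\sin^2(k\phi)$ and $h_k=P_k-P_{k-1}$. Set $\gamma_1=1$ and $T_{q+1}=0$. For $2\le k\le q$, set
$$T_k=\sum_{j=k}^q\frac{h_j}{P_{j-1}^2P_j},\qquad \gamma_k=1-\frac{T_{k+1}}{T_k}=\frac{h_k}{P_{k-1}^2P_kT_k}.$$
Stage $k$ runs the given scheme from $y_{k-1}$, with total step $h_k$, on the function
$$\psi_k=\gamma_kf+(1-\gamma_k)\ell_{k-1}.$$
Here $y_0$ is the starting point, $y_k$ is the output of stage $k$, and $\ell_k$ is the tangent plane of $\psi_k$ at $y_k$.

By induction $\ell_k\le\psi_k\le f$. The slope of $\ell_{k-1}$ is a convex combination of $\nabla f(y_1),\dots,\nabla f(y_{k-1})$. So the stages together form a scheme of the stated width.

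*(2) Each stage satisfies (6).* Termwise comparison gives
$$T_k\ge\tfrac12\big(P_{k-1}^{-2}-H^{-2}\big)\ge\frac{\cos^2((k-1)\phi)}{2P_{k-1}^2}.$$
Also $h_k=H\sin\phi\,\sin((2k-1)\phi)\le2H\sin\phi\,\sin(k\phi)\cos((k-1)\phi)$. Hence
$$\gamma_kh_k\le8H\sin^2\phi\le20H/q^2,$$
and this also holds for $k=1$. The function $\psi_k$ is $\gamma_kL$-smooth, so (6) applies to every stage when $LH\le q^2\Gamma/20$.

*(3) The energy.* Write $V_k=\psi_k(y_k)$, $g_k=\nabla\psi_k(y_k)$ and $\Delta_k=y_k-y_{k-1}$. Let $B_k=f(y_k)-\ell_{k-1}(y_k)\ge0$ for $k\ge2$, and $B_1=0$. For $k\ge2$, the definition of $\psi_k$ gives
$$V_{k-1}-V_k=-\gamma_kB_k-\langle g_{k-1},\Delta_k\rangle.\tag{7}$$
Inequality (6) for stage $k$, at $u=y_{k-1}$, gives
$$V_{k-1}-V_k\ge\frac{\|\Delta_k\|^2}{2h_k}+\frac{h_k}2\|g_k\|^2-\gamma_k(1-\gamma_{k-1})B_{k-1}.\tag{8}$$
At $u=y_k$ it gives $\|\Delta_k\|\ge h_k\|g_k\|$.

Multiply (8) by $P_{k-1}P_k/h_k$ and subtract (7) multiplied by $P_{k-1}^2/h_k$. Then use
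$$\langle g_{k-1},\Delta_k/h_k\rangle\ge-\tfrac12\|g_{k-1}\|^2-\tfrac12\|\Delta_k/h_k\|^2$$
and $\|\Delta_k\|\ge h_k\|g_k\|$. The result is
$$P_{k-1}(V_{k-1}-V_k)+\tfrac12h_k^2\|g_k\|^2\ge I_k-I_{k-1},\tag{9}$$
where $I_k=\frac12P_k^2\|g_k\|^2+B_k/(P_kT_k)$, with the last term omitted for $k=1$.

Combine (9) with (6) for stage $k$ at an arbitrary $u$, using $\psi_k(u)\le f(u)$. It follows that
$$\mathcal E_k=\tfrac12\|y_k-u\|^2+P_k\big(V_k-f(u)\big)+I_k$$
is nonincreasing. Stage 1 gives $\mathcal E_1\le\frac12\|y_0-u\|^2$. Since $\gamma_q=1$ and $B_q\ge0$, the bound on $\mathcal E_q$ implies (6). $\Box$

**Corollary 4.2.** *For every integer $n\ge1$, there is a scheme of length at most $n$ and capacity $n^2e^{-16\sqrt{\ln n}}$.*

*Proof.* Let $s=\sqrt{\ln n}$. If $s\le8$, one gradient step suffices. Otherwise set $J=\lfloor s\rfloor$ and $q=\lfloor(n/J)^{1/(J+1)}\rfloor$, so that $2\le q\le e^s$.

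Apply Lemma 4.1 $J$ times, starting from one gradient step. The length is at most $Jq^{J+1}\le n$. Since $(2q)^{J+1}\ge n/J$, the capacity is
$$(q^2/20)^J\ge\frac{n^2}{4J^2\,80^J\,e^{2s}}\ge n^2e^{-16s}.\qquad\Box$$

### 4.2 Joining Schemes by Long Steps

Beyond the delay window we use the silver recursion [Altschuler and Parrilo, 2025; Grimmer et al., 2025]. We check that it needs only (6).

**Lemma 4.3.** *Two copies of a scheme of capacity $\Gamma$, separated by one suitable fresh gradient step, form a scheme of capacity $(1+\sqrt2)\Gamma$.*

*Proof.* Rescale $f$ so that each copy has total step $1$. Let $\mu=\sqrt2-1$ and $S=2+\mu=1/\mu$. The first copy maps $y_0$ to $y_1$. The second maps $y_1-\mu g_1$ to $y_2$, where $g_i=\nabla f(y_i)$. Put $\delta=f(y_1)-f(y_2)$.

Add (6) for both copies and use convexity for the middle step. This gives
$$\tfrac12\|y_2-u\|^2+S\big(f(y_2)-f(u)\big)+\sqrt2\,\delta+\mu\|g_1\|^2+\tfrac12\|g_2\|^2\le\tfrac12\|y_0-u\|^2 .$$
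Let $e=y_1-\mu g_1-y_2$. Inequality (6) for the second copy, at $u=y_1$ and at $u=y_2$, gives
$$\delta\ge\tfrac12\|e\|^2+\mu\langle e,g_1\rangle+\tfrac12\|g_2\|^2,\qquad\|e\|\ge\|g_2\| .$$
Convexity gives $\langle e,g_1\rangle\ge\delta-\mu\|g_1\|^2$. Hence $(1-\mu)\delta+\mu^2\|g_1\|^2\ge\|g_2\|^2$. Dividing by $\mu$ yields $\sqrt2\,\delta+\mu\|g_1\|^2\ge S\|g_2\|^2$. Since $S+\frac12=\frac12S^2$, inequality (6) follows. $\Box$

*Proof of Theorem 3.1(ii).* Let $K'=\lfloor K/a\rfloor$ and $w'=\lfloor w/a\rfloor$. Start from Corollary 4.2 with $n=w'$. Apply Lemma 4.3 $i$ times, where $i$ is the largest integer with $2^i(w'+1)-1\le K'$. Then $2^i\ge K'/(4w')$, and every update has $1\le p-r\le w'$.

Multiply all read and push times by $a$, and fill the unused iterations with zero learning rates. This gives an admissible schedule. It satisfies (6) with
$$LH=(1+\sqrt2)^i\,w'^2e^{-16\sqrt{\ln w'}}\ge\frac{e^{-16\sqrt{\ln(w/a)}}}{24\,\mathcal R}.\tag{10}$$
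Taking $u=x^*$ in (6) gives $E\le1/(2LH)$ and $G\le1/(LH)$. $\Box$

*Proof of Theorem 3.1(i) for $E$.* Given any general schedule, append the schedule just constructed, started at $x_K$. Inequality (6) at $u=x_K$ gives
$$F(x_K)-F(x^*)\ge F(x_K)-F(x_{2K})\ge\tfrac H2\|\nabla F(x_{2K})\|^2 .$$
Thus $E\ge\frac12LH\,\tilde G^2$, where $\tilde G$ is the value of $G$ for the combined schedule of length $2K$. Section 3 bounds $\tilde G$ from below. Combining that bound with (10) proves the claim, after enlarging $C$. $\Box$

**Discussion.** (1) With a constant delay $l$, as in the cyclic architecture considered by He et al. [2018], it is essentially optimal to discard $l$ of every $l+1$ gradients and run the silver schedule on the rest. The rate $(l/K)^2$ of delayed momentum methods cannot be reached by tuning nonnegative learning rates in advance.

(2) When fresh gradients are available, allowing delays up to $l$ improves the optimal error by the factor $(l+1)^{2-\rho}$, up to subpolynomial terms. Bounded or polylogarithmic delays leave the silver exponent unchanged.

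(3) Rule (2) with $a=1$ covers every predetermined method whose step is a nonnegative combination of the last $w$ gradients. Such a method can attain Nesterov's exponent only if $w=K^{1-o(1)}$.

## 5 Conclusions

We determined the optimal rate of delayed gradient descent on smooth convex functions for every range of delays, in both function value and gradient norm, up to a subpolynomial factor.

The result has several limits. The lower bound also applies to asynchronous SGD, since zero noise is a special case, but the upper bound assumes exact gradients. The constants are large, so the schedules of Section 4 are of theoretical interest. The hard function depends on the schedule, so the lower bound does not cover randomized or adaptive learning rates. Adaptive ones can already beat the silver exponent without delays [arXiv:2612.38130]. Removing the subpolynomial factor, allowing negative learning rates, and replacing the maximum delay by the average delay are not settled here.

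## References

- Adaptive gradient descent breaks the silver rate. arXiv:2612.38130, 2026.
- A. Agarwal and J. C. Duchi. Distributed delayed stochastic optimization. *NeurIPS*, 2011.
- J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*, 2025.
- Y. Arjevani, O. Shamir and N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. *ALT*, 2020.
- B. Grimmer, K. Shu and A. L. Wang. Composing optimized stepsize schedules for gradient descent. *Mathematics of Operations Research*, 2025.
- M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat and W. U. Bajwa. DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444, 2026.
- L. He, Q. Meng, W. Chen, Z.-M. Ma and T.-Y. Liu. Differential equations for modeling asynchronous algorithms. *IJCAI*, 2018. arXiv:1805.02991.
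- Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.
- M. Jung, H. Cho and C. Yun. Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032, 2026.
- H. Kim, E. K. Ryu and S. Das Gupta. A domain-specific harness for end-to-end automation of optimization research. arXiv:2608.07407, 2026.
- J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.
- K. Mishchenko, F. Bach, M. Even and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. *NeurIPS*, 2022.
- I. Mitliagkas, C. Zhang, S. Hadjis and C. Ré. Asynchrony begets momentum, with an application to deep learning. *Allerton*, 2016.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
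- B. Recht, C. Ré, S. Wright and F. Niu. Hogwild: A lock-free approach to parallelizing stochastic gradient descent. *NeurIPS*, 2011.
- Y. Ye and K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152, 2026.
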